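\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\large\sc A short proof of the asymptotic normality of frequency polygons for mixing random fields}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of El Machkouri's central limit theorem (2013) for the frequency polygon of a stationary $\alpha$-mixing or $\rho$-mixing random field observed on arbitrary finite subsets of $\Z^d$. A telescoping identity shows that the characteristic function of the estimator is asymptotically the same as for independent observations. The error is controlled by the same covariance estimate that gives the asymptotic variance. The argument also relaxes the $\alpha$-mixing condition to $\alpha_{1,\infty}(m)=o(m^{-2d})$.

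\medskip\noindent
{\em AMS Subject Classifications:} 62G07, 60F05, 60G60.\\
{\em Key words and phrases:} Frequency polygon, random fields, mixing, central limit theorem, characteristic function.
\end{abstract}

\section{Introduction and notations}

Interpolating a histogram linearly between the centres of its bins gives the density estimator known as the frequency polygon. It was studied by Scott \cite{Scott} for independent data and by Carbon, Garel and Tran \cite{CGT} for mixing sequences. For strongly mixing random fields observed on rectangles, Carbon, Francq and Tran \cite{CFT} proved its asymptotic normality by Bernstein's blocking method, under conditions that tie the bin width to the mixing rate. El Machkouri \cite[Theorem 1]{EM13} removed this tie and allowed observation regions of any shape. His proof, like his earlier one for kernel estimators \cite{EM11}, adapts Dedecker's version \cite{Ded} of Lindeberg's method. The summands are exchanged one at a time for Gaussian variables, the past of each site is split into a near and a distant part, and the terms and remainders of several Taylor expansions are estimated separately.

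We prove the same theorem by comparing the field with independent variables having the same marginal law. Only the observations that fall in a few small bins matter, so each summand is zero with high probability and its complex exponential is then equal to $1$. When a product of these exponentials is telescoped, each increment is therefore supported by a rare event. As a result, a single family of covariances accounts for all the dependence (Lemma \ref{factor}). There are no blocks and no auxiliary Gaussian field, and Taylor's formula is applied only to the law of one observation.

The tools have a history. Comparing a joint characteristic function with the product of the marginal ones through a sum of covariances is the idea of Newman's inequality for associated variables \cite{Newman}. The closest method to ours is that of Bardet, Doukhan, Lang and Ragache \cite[Lemma 3]{BDLR}. They reduce the central limit theorem to covariances between the exponential of one summand and that of the sum of the preceding ones, and apply this to kernel estimators for weakly dependent time series. Telescoping over sites ordered by distance comes from Dedecker \cite{Ded} (see Rio \cite{Rio} for sequences), and is used in \cite{EM13} for the distant part of the first-order Taylor term. Our simplification is to apply it directly to the exponentials of the uncentred summands, and over all sites, near or distant. The other terms of Lindeberg's method then never arise.

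\medskip
Let $(X_j)_{j\in\Z^d}$, $d\geq1$, be a strictly stationary real random field with marginal density $f$. We write $|j|$ for the maximum norm of $j\in\Z^d$. For $B\subset\Z^d$, we write $|B|$ for its cardinality and put $\F_B=\sigma(X_j;\,j\in B)$. For two $\sigma$-algebras $\mathcal U$ and $\mathcal V$, let
\begin{align*}
\alpha(\mathcal U,\mathcal V)&=\sup\{|\P(G\cap H)-\P(G)\P(H)|:\ G\in\mathcal U,\ H\in\mathcal V\},\\
\rho(\mathcal U,\mathcal V)&=\sup\{|\Cov(U,V)|:\ U\in\mathbb L^2(\mathcal U),\ V\in\mathbb L^2(\mathcal V),\ \|U\|_2,\|V\|_2\leq1\},
\end{align*}
where $U$ and $V$ are real. For $\tau\in\{1,\infty\}$ and $m\geq1$, set
$$
\alpha_{1,\tau}(m)=\sup_B\alpha(\sigma(X_0),\F_B),\qquad
\rho_{1,\tau}(m)=\sup_B\rho(\sigma(X_0),\F_B),
$$
where $B$ runs over the subsets of $\{j:|j|\geq m\}$ with $|B|\leq\tau$.

The field is observed on nonempty finite sets $\Lambda_n\subset\Z^d$. The bins are $I_{n,s}=[(s-1)b_n,sb_n)$, $s\in\Z$, with $b_n>0$. Given $x$ with $f(x)>0$, let $s=s_n(x)$ be the integer such that $(s-\frac12)b_n\leq x<(s+\frac12)b_n$, and let $a=\frac12+s-x/b_n\in(0,1]$. Put
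$$
\sigma_n^2(x)=\big(a^2+(1-a)^2\big)f(x)=\Big(\frac12+2\Big(s-\frac{x}{b_n}\Big)^2\Big)f(x).
$$
The normalized frequency polygon of \cite{EM13} is
$$
f_n(x)=\frac1{|\Lambda_n|b_n}\sum_{j\in\Lambda_n}K_{n,x}(X_j),\qquad
K_{n,x}=\frac{a\ind{I_{n,s}}+(1-a)\ind{I_{n,s+1}}}{\sigma_n(x)}.
$$
Section 2 contains the statements and Section 3 their proofs.

\section{Main results}

Fix $r\geq1$ and distinct real numbers $x_1,\dots,x_r$ at which $f$ is positive. Let $A_n$ be the union of the bins used at these points, namely $I_{n,s_n(x_l)}$ and $I_{n,s_n(x_l)+1}$ for $1\leq l\leq r$. The hypotheses are labelled as in \cite{EM13}.
\begin{itemize}
\item[\textbf{(A1)}] $f$ is continuous at $x_1,\dots,x_r$.
\item[\textbf{(A2)}] $b_n\to0$ and $|\Lambda_n|b_n\to\infty$.
\item[\textbf{(A3)}] $\sup_{j\neq0}\P(X_0\in A_n,\,X_j\in A_n)=O(b_n^2)$.
\item[\textbf{(B3)}] $\P(X_0\in A_n,\,X_j\in A_n)=o(b_n)$ for each $j\neq0$.
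\end{itemize}

\noindent\textbf{Remark 1}. In \cite{EM13}, (A3) and (B3) are written for pairs of bins $I_{n,s}$, $I_{n,t}$, and are applied to the bins that make up $A_n$. Summing over these at most $4r^2$ pairs gives the form above. The indices $s,t$ have to be allowed to move with $n$, as they do in the proofs of \cite{EM13}: a bin with a fixed index shrinks to the origin and carries no information about a point $x_l\neq0$.

\medskip
We first record the asymptotic variance (compare \cite[Proposition 1]{EM13}). It is a by-product of the argument and is not needed for the theorem.

\begin{Prop}\label{var}
Suppose that {\rm(A1)} and {\rm(A2)} hold, together with either
\begin{itemize}
\item[$i)$] {\rm(A3)} and $m^{2d}\alpha_{1,1}(m)\to0$, or
\item[$ii)$] {\rm(B3)} and $\sum_{m\geq1}m^{d-1}\rho_{1,1}(m)<\infty$.
\end{itemize}
Then $|\Lambda_n|b_n\V(f_n(x_l))\to1$ for $1\leq l\leq r$.
\end{Prop}

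\begin{Th}\label{clt}
Suppose that {\rm(A1)} and {\rm(A2)} hold, together with either
\begin{itemize}
\item[$i)$] {\rm(A3)} and $m^{2d}\alpha_{1,\infty}(m)\to0$, or
\item[$ii)$] {\rm(B3)} and $\sum_{m\geq1}m^{d-1}\rho_{1,\infty}(m)<\infty$.
\end{itemize}
Then the random vector
$$
(|\Lambda_n|b_n)^{1/2}\big(f_n(x_l)-\E f_n(x_l)\big)_{1\leq l\leq r}
$$
converges in law to the standard normal distribution $\mathcal N(0,\mathrm{Id})$ on $\R^r$.
\end{Th}

\noindent\textbf{Remark 2}. Theorem \ref{clt} contains both cases of \cite[Theorem 1]{EM13}. There $f$ is differentiable with a locally bounded derivative, which implies (A1), and case $i)$ requires $\sum_m m^{2d-1}\alpha_{1,\infty}(m)<\infty$. As $\alpha_{1,\infty}$ is nonincreasing, the latter condition gives
$$
m^{2d}\alpha_{1,\infty}(m)\leq 4^d\sum_{m/2<k\leq m}k^{2d-1}\alpha_{1,\infty}(k)\longrightarrow0.
$$
The rate $m^{-2d}/\log m$ satisfies our condition but not that of \cite{EM13}. For $d=1$, the rate $o(m^{-2})$ already occurs in Robinson's work on kernel estimators \cite{Rob}; see also \cite{DM}.

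\section{Proofs}

We write $N=|\Lambda_n|$ and take $n$ large. The letter $i$ is the imaginary unit, and $\kappa$ stands for constants that do not depend on $n$ or on the sites. For complex variables, $\Cov(U,V)=\E(UV)-\E U\,\E V$.

The two bins used at $x_l$ lie within distance $2b_n$ of $x_l$. By (A1), each of them has probability $b_nf(x_l)(1+o(1))$. Hence
\begin{equation}\label{bins}
p_n:=\P(X_0\in A_n)\leq\kappa b_n\qquad\textrm{and}\qquad \E K_{n,x_l}^2(X_0)=b_n(1+o(1)).
\end{equation}
Fix $t\in\R^r$, with Euclidean norm $\|t\|$, and define
$$
g_n=\frac1{\sqrt{Nb_n}}\sum_{l=1}^rt_lK_{n,x_l},\qquad
S_n=\sum_{j\in\Lambda_n}g_n(X_j)=\sqrt{Nb_n}\sum_{l=1}^rt_lf_n(x_l).
$$
The function $g_n$ vanishes outside $A_n$, and
\begin{equation}\label{moments}
N\|g_n\|_\infty^2\leq\kappa/b_n,\qquad N\,\V(g_n(X_0))\longrightarrow\|t\|^2.
\end{equation}
The first assertion holds because $\sigma_n^2(x_l)\geq f(x_l)/2$. For the second, the functions $K_{n,x_l}$ have disjoint supports when $n$ is large, so (\ref{bins}) gives $N\E g_n^2(X_0)\to\|t\|^2$, while $N(\E g_n(X_0))^2\leq\kappa p_n^2/b_n\to0$.

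For $j\neq0$ and $\tau\in\{1,\infty\}$, let $c_{n,\tau}(j)$ be the supremum of $|\Cov(U,V)|$ over all complex random variables $U$, $V$ such that
\begin{itemize}
\item $|U|\leq\ind{\{X_0\in A_n\}}$, and $U$ is $\sigma(X_0)$-measurable;
\item $|V|\leq\ind{\{X_j\in A_n\}}$, and $V$ is $\F_B$-measurable for some $B\subset\{k:|k|\geq|j|\}$ with $|B|\leq\tau$.
\end{itemize}
Put $D_{n,\tau}=\sum_{j\neq0}c_{n,\tau}(j)$. The first lemma is the usual covariance estimate of density estimation (compare \cite{BMP} and the proof of Proposition 1 in \cite{EM13}).

\begin{lemma}\label{cov}
Under the hypotheses of Proposition \ref{var} if $\tau=1$, and of Theorem \ref{clt} if $\tau=\infty$, we have $D_{n,\tau}=o(b_n)$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{cov}}. We have the three bounds
\begin{align}
c_{n,\tau}(j)&\leq\P(X_0\in A_n,\,X_j\in A_n)+p_n^2,\label{trivial}\\
c_{n,\tau}(j)&\leq4p_n\,\rho_{1,\tau}(|j|),\label{rho}\\
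c_{n,\tau}(j)&\leq16\,\alpha_{1,\tau}(|j|).\label{alpha}
\end{align}
The first comes from $|\Cov(U,V)|\leq\E|UV|+\E|U|\,\E|V|$. For the other two, split $U$ and $V$ into real and imaginary parts. Then (\ref{rho}) follows from the definition of $\rho$. The classical bound (\ref{alpha}) follows from Hoeffding's identity, which for $U,V$ with values in $[-1,1]$ reads
$$
\Cov(U,V)=\int_{-1}^1\!\int_{-1}^1\Cov(\ind{\{U>u\}},\ind{\{V>v\}})\,du\,dv.
$$
Note also that at most $\kappa m^{d-1}$ sites have norm $m$.

In case $ii)$, (\ref{trivial}) and (B3) show that $c_{n,\tau}(j)/b_n\to0$ for each $j\neq0$. By (\ref{rho}), this ratio is at most $\kappa\rho_{1,\tau}(|j|)$, which is summable over $j$. Dominated convergence gives the result.

In case $i)$, fix $\varepsilon>0$ and let $M=(\varepsilon/b_n)^{1/d}$, which tends to infinity. Use (\ref{trivial}) and (A3) for $|j|\leq M$, and (\ref{alpha}) for $|j|>M$:
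$$
D_{n,\tau}\leq\kappa M^db_n^2+\kappa\sum_{m>M}m^{d-1}\alpha_{1,\tau}(m)
=\kappa\varepsilon b_n+o(M^{-d})=\kappa\varepsilon b_n+o(b_n).
$$
Since $\kappa$ does not depend on $\varepsilon$, the result follows.\eop

\noindent{\em Proof of Proposition \ref{var}}. By stationarity, (\ref{moments}) and Lemma \ref{cov},
$$
|\V(S_n)-N\V(g_n(X_0))|\leq N\sum_{j\neq0}|\Cov(g_n(X_0),g_n(X_j))|\leq N\|g_n\|_\infty^2D_{n,1}\to0.
$$
Thus $\V(S_n)\to\|t\|^2$. Take for $t$ the $l$-th coordinate vector.\eop

The second lemma is the analogue of this bound for characteristic functions.

\begin{lemma}\label{factor}
Let $g:\R\to\R$ be a bounded Borel function that vanishes outside $A_n$. For every finite $\Lambda\subset\Z^d$,
$$
\Big|\E\prod_{j\in\Lambda}e^{ig(X_j)}-\big(\E e^{ig(X_0)}\big)^{|\Lambda|}\Big|\leq|\Lambda|\,\|g\|_\infty^2\,D_{n,\infty}.
$$
\end{lemma}

\noindent{\em Proof of Lemma \ref{factor}}. Put $z_j=e^{ig(X_j)}$ and $\phi=\E z_0$. Then
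\begin{equation}\label{z}
|z_j|=1\qquad\textrm{and}\qquad|z_j-1|\leq|g(X_j)|\leq\|g\|_\infty\ind{\{X_j\in A_n\}}.
\end{equation}
We argue by induction on $|\Lambda|$, the case $|\Lambda|\leq1$ being trivial. By stationarity we may translate $\Lambda$ so that it contains $0$. Write $\Lambda=\{0,j_1,\dots,j_q\}$ with $|j_1|\geq\dots\geq|j_q|>0$, and set $P_0=1$ and $P_l=z_{j_1}\cdots z_{j_l}$. The increment
$$
P_l-P_{l-1}=(z_{j_l}-1)P_{l-1}
$$
has modulus $|z_{j_l}-1|$ and depends only on variables $X_k$ with $|k|\geq|j_l|$. Constants do not affect covariances, so (\ref{z}) and the definition of $c_{n,\infty}$ give
$$
|\Cov(z_0,P_q)|=\Big|\sum_{l=1}^q\Cov(z_0-1,\,P_l-P_{l-1})\Big|
\leq\|g\|_\infty^2\sum_{l=1}^qc_{n,\infty}(j_l)\leq\|g\|_\infty^2D_{n,\infty}.
$$
Now
$$
\E(z_0P_q)-\phi^{q+1}=\Cov(z_0,P_q)+\phi\,(\E P_q-\phi^q).
$$
Since $|\phi|\leq1$, the induction hypothesis for $\{j_1,\dots,j_q\}$ bounds the modulus of the last term by $q\|g\|_\infty^2D_{n,\infty}$. Adding the two bounds completes the induction.\eop

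\noindent{\em Proof of Theorem \ref{clt}}. Let $\xi_n=g_n(X_0)-\E g_n(X_0)$. Apply Lemma \ref{factor} to $g_n$ and $\Lambda_n$, and multiply the difference by $e^{-i\E S_n}$, which has modulus one. By (\ref{moments}) and Lemma \ref{cov},
$$
\big|\E e^{i(S_n-\E S_n)}-(\E e^{i\xi_n})^N\big|\leq N\|g_n\|_\infty^2D_{n,\infty}\leq\kappa D_{n,\infty}/b_n\longrightarrow0.
$$
By (\ref{moments}) and (A2), we have $N\to\infty$, $N\E\xi_n^2\to\|t\|^2$ and $\|\xi_n\|_\infty\leq\kappa(Nb_n)^{-1/2}\to0$. As $\E\xi_n=0$, Taylor's formula gives
$$
\E e^{i\xi_n}=1-\frac12\E\xi_n^2+O\big(\|\xi_n\|_\infty\E\xi_n^2\big)=1-\frac{\|t\|^2+o(1)}{2N}.
$$
Hence $(\E e^{i\xi_n})^N\to e^{-\|t\|^2/2}$, and $\E e^{i(S_n-\E S_n)}$ has the same limit. The latter expectation is the characteristic function at $t$ of the vector in Theorem \ref{clt}. Since $t\in\R^r$ was arbitrary, L\'evy's continuity theorem concludes the proof.\eop

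\end{document}
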